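# Overbooking with Substitutable Inventory Classes: Conditions for Joint Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the two-period overbooking model of Karaesmen and van Ryzin (2004), who proved that expected net revenue is submodular and concave in each overbooking level separately. For integer capacities and arbitrary substitution costs, we show that random survivals can be replaced exactly by their means if the capacities are made random, with a distribution that does not depend on the decisions. This holds for binomial survivals with a common survival probability and for Poisson survivals. It also holds in both cases when customers arrive in parties with a common geometric size distribution. The objective is then jointly concave or, for integer levels, the restriction of a jointly concave function. We prove two converses. Binomial models have this property in every instance only if their survival probabilities are equal. Among integer-valued survival models with the semigroup property in continuous overbooking levels, only Poisson parties with a common geometric size distribution have it in every instance. We also give a stochastic gradient method with a global guarantee, and we bound the loss from rounding and from unequal binomial probabilities.

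*Subject classifications:* Transportation: overbooking, yield management. Programming: stochastic. Probability: duality.

## 1. Introduction

A firm that overbooks can often serve a customer from a different inventory class than the one reserved, such as another cabin, another room type, or a later flight. Overbooking levels should therefore be set jointly. Karaesmen and van Ryzin (2004), henceforth KvR, formulated this decision as a two-period problem whose second period is a transportation problem. Their main result (Theorem 2 of KvR) is that expected net revenue is componentwise concave and submodular whenever survivals have the semigroup property.

Those two properties do not rule out poor local optima. Accordingly, KvR state only local guarantees for their algorithm under Poisson survivals, and their method for the more realistic binomial model is a heuristic. The obstacle is that the distribution of the second-period data depends on the decisions. Later work on no-shows has given bounds and near-optimal policies for related models; see Kunnumkal et al. (2012) for networks and Freund and Zhao (2022) for a single resource.

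In this paper, we remove that obstacle by an identity. Suppose that capacities are integers and each reservation survives with probability $p$. Then the expected second-period value equals $p$ times the expected value of a problem in which *every* reservation shows up and each capacity $c_j$ is replaced by the number of Bernoulli($p$) trials needed for $c_j$ successes. The binomial problem is thus an ordinary two-stage stochastic program, and its objective has an explicit concave extension. Similar identities hold for Poisson survivals and for parties of geometric size. Our assumptions are narrower than those of KvR, and we prove that this is unavoidable, both among binomial models and among integer-valued models with continuous overbooking levels.

The closest earlier work concerns Poisson arrivals of single customers. Dütting et al. (2026, Theorem 3.1) show that the expected maximum matching under Poisson arrivals equals the expected optimum of a fractional problem with exponential service demands. In our terms, this is the Poisson identity for 0–1 benefits and unit capacities. Integer capacities, and benefits that depend on eligible inventory classes alone, reduce to that case. Their proof works with chains of sets, whereas ours works with dual prices and allows a different benefit for every pair of classes. Postnikov (2009) has related volume formulas involving Hall-type conditions.

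Concavity in the plain Poisson model can also be assembled from known results, so we do not claim it as new. Dughmi et al. (2011) show that Poisson smoothing turns negative semidefinite discrete Hessians into concavity, and transportation value functions have such Hessians (Murota 2003, Hirai and Murota 2004). That argument does not settle the binomial model: its discrete Hessians are negative semidefinite even when the probabilities differ, and we show that concavity then fails. To our knowledge, the binomial and party identities, the Poisson identity for general benefits, and the two converses are new.

The paper proceeds as follows. Section 2 states the model. Section 3 proves the identities and their converses, and §4 applies them to optimization. Section 5 gives three small examples, and §6 concludes.

## 2. Model and Formulation

There are $n$ reservation classes and $m$ inventory classes. The firm holds $x_i$ reservations of class $i$ and chooses an overbooking level $u_i\ge x_i$. Then $Z_i(u_i)$ customers of class $i$ appear, independently across classes. With unit revenues $r_i$, refunds $q_i$, and service period value $V_0$, the objective is

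$$
G(u)=\sum_i r_i(u_i-x_i)-\sum_i q_i\big(u_i-E[Z_i(u_i)]\big)+E[V_0(Z(u),c)].
$$

Throughout, the physical capacities $c_1,\dots,c_m$ are nonnegative integers. We write $|y|$ for the $\ell_1$ norm, $e_i$ for a unit vector, and $y\circ y'$ for the componentwise product.

### 2.1. Cancellation Models

The family $Z_i(\cdot)$ has the *semigroup property* if $Z_i(u+v)$ is distributed as the sum of independent copies of $Z_i(u)$ and $Z_i(v)$.

For an integer $k\ge0$, let $\mathrm{Bin}(k,p)$ be binomial. Let $T(k,p)$ be the number of Bernoulli($p$) trials needed for $k$ successes, and let $\Gamma(k)$ be the sum of $k$ independent exponential variables with mean one. Thus $T(0,p)=\Gamma(0)=0$. A vector argument means independent components. Variables written separately are independent, except that nested ones are drawn conditionally on their arguments.

Let $N_i$ be the number of surviving class $i$ reservations. We consider two models:

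- **Binomial model.** The level $u_i$ is an integer and $N_i=\mathrm{Bin}(u_i,p_i)$, with $0<p_i\le1$.
- **Poisson model.** The level $u_i$ is real and $N_i$ is Poisson with mean $p_iu_i$, with $p_i>0$.

Each surviving reservation brings a party of size $k\ge1$ with probability $s(1-s)^{k-1}$, where $s\in(0,1]$ is common to all classes. Members of a party may be assigned separately. Hence $Z_i=T(N_i,s)$ and $E[Z_i]=\theta_iu_i$, where $\theta_i=p_i/s$. Both models have the semigroup property. The case $s=1$, in which every party is one customer, gives the two models of KvR.

### 2.2. The Service Period

Assigning a class $i$ customer to inventory class $j$ earns $a_{ij}$. Class $j=0$ represents denied service and has unlimited capacity. The value $V_0(z,c)$ is the largest total benefit from assigning all customers. With $w_{ij}=(a_{ij}-a_{i0})^+$, we have $V_0(z,c)=\sum_i a_{i0}z_i+W(z,c)$, where

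$$
W(z,c)=\max\Big\{\sum_{i=1}^n\sum_{j=1}^m w_{ij}y_{ij}:\ \sum_j y_{ij}\le z_i,\ \ \sum_i y_{ij}\le c_j,\ \ y\ge0\Big\}. \tag{1}
$$

A forbidden substitution corresponds to $w_{ij}=0$. Therefore

$$
G(u)=\ell(u)+E[W(Z(u),c)], \tag{2}
$$

where $\ell$ is affine with slopes $\ell_i=r_i-q_i(1-\theta_i)+a_{i0}\theta_i$. Any other linear accounting of fares and refunds for parties changes only $\ell$.

Let $K=\max_{i,j}w_{ij}$. By linear programming duality, for all real $z,c\ge0$,

$$
W(z,c)=\min_{(\mu,\lambda)\in D}\,(z\cdot\mu+c\cdot\lambda),\qquad
D=\{(\mu,\lambda)\in[0,K]^{n+m}:\mu_i+\lambda_j\ge w_{ij}\ \ \forall i,j\}. \tag{3}
$$

The upper bounds are harmless, because lowering a price to $K$ preserves feasibility. Thus $W$ is nondecreasing, concave, positively homogeneous in $(z,c)$, and $K$-Lipschitz in the $\ell_1$ norm. Also, $0\le W\le K\min(|z|,|c|)$, and $W$ is submodular in $z$ (Lemma 1 of KvR).

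Problem (1) is symmetric in customers and inventory. Every statement about it remains true when their roles are exchanged.

## 3. Structural Properties

### 3.1. The Service Period Value Function

We begin with a classical fact about extreme prices in assignment markets (Shapley and Shubik 1971, Demange 1982, Leonard 1983). We include a proof for completeness.

**Lemma 1.** *Let $z$ and $c$ be nonnegative integer vectors. Problem (3) has an optimal solution with $\mu_i=W(z,c)-W(z-e_i,c)$ whenever $z_i\ge1$, and $\lambda_j=W(z,c+e_j)-W(z,c)$ for all $j$. Consequently,*

$$
W(z,c)=\sum_{i:z_i\ge1} z_i\big[W(z,c)-W(z-e_i,c)\big]+\sum_j c_j\big[W(z,c+e_j)-W(z,c)\big]. \tag{4}
$$

**Proof.** If $(\mu,\lambda)$ and $(\mu',\lambda')$ are optimal, then $(\mu\vee\mu',\lambda\wedge\lambda')$ and $(\mu\wedge\mu',\lambda\vee\lambda')$ belong to $D$. Their objective values sum to $2W(z,c)$, so both are optimal. The optimal set is compact. Hence one optimal pair $(\mu^*,\lambda^*)$ simultaneously has the largest value of every $\mu_i$ and the smallest value of every $\lambda_j$.

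Because $D$ has finitely many vertices, for small $\epsilon>0$ and $z_i\ge1$,

$$
W(z-\epsilon e_i,c)=W(z,c)-\epsilon\mu_i^*,\qquad W(z,c+\epsilon e_j)=W(z,c)+\epsilon\lambda_j^*.
$$

It remains to show that the left sides are affine in $\epsilon\in[0,1]$.

In (1), replace the $i$th customer constraint by $\sum_jy_{ij}+t\le z_i$, with a new variable $t\in[0,1]$. The constraint matrix is totally unimodular, so the resulting polytope is integral. Any feasible point with $t=\epsilon$ is therefore a mixture of integer points, with total weight $\epsilon$ on those having $t=1$. This gives

$$
W(z-\epsilon e_i,c)\le(1-\epsilon)W(z,c)+\epsilon W(z-e_i,c),
$$

and concavity gives the reverse inequality. The symmetric argument, applied at $(z,c+e_j)$, handles $W(z,c+\epsilon e_j)$. Finally, (4) is the equation $W=z\cdot\mu^*+c\cdot\lambda^*$. □

Equation (4) relates the effect of losing a randomly chosen customer to that of duplicating a randomly chosen unit of capacity. The next lemma integrates this relation, using the interpolation technique familiar from duality for Markov processes (Liggett 1985).

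**Lemma 2.** *Let $z,c$ be nonnegative integer vectors, $p,s\in(0,1]$, and $y\in\mathbb R^n_+$. Then*

$$
E[W(\mathrm{Bin}(z,p),c)]=p\,E[W(z,T(c,p))], \tag{5}
$$

$$
E[W(T(z,s),c)]=s^{-1}E[W(z,\mathrm{Bin}(c,s))], \tag{6}
$$

$$
E[W(\mathrm{Poisson}(y),c)]=E[W(y,\Gamma(c))]. \tag{7}
$$

**Proof.** For $\alpha,\beta\in(0,1]$, let $X=\mathrm{Bin}(z,\alpha)$, $C=T(c,\beta)$, and $h(\alpha,\beta)=E[W(X,C)]$. The value $W(X,C)$ depends on $C_j$ only through $\min(C_j,|z|)$. Hence $h$ is a polynomial, and the differentiations below involve only finite sums.

Let $P(k)=\binom{z_i}{k}\alpha^k(1-\alpha)^{z_i-k}$ be the mass function of $X_i$. Let $Q$ be that of $C_j$, so that $Q(k)=\binom{k-1}{c_j-1}\beta^{c_j}(1-\beta)^{k-c_j}$ for $k\ge c_j\ge1$. Direct differentiation gives

$$
\alpha\,\partial_\alpha P(k)=kP(k)-(k+1)P(k+1),\qquad
\beta\,\partial_\beta Q(k)=kQ(k)-(k-1)Q(k-1).
$$

The second formula also holds when $c_j=0$. Summing by parts in each coordinate, we obtain

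$$
\alpha\,\partial_\alpha h=E\sum_iX_i\big[W(X,C)-W(X-e_i,C)\big],
$$

$$
-\beta\,\partial_\beta h=E\sum_jC_j\big[W(X,C+e_j)-W(X,C)\big],
$$

where terms with $X_i=0$ are zero. Adding these and applying (4) at $(X,C)$ yields $\alpha\,\partial_\alpha h-\beta\,\partial_\beta h=h$. Along the curve $\beta=p/\alpha$, with $p\le\alpha\le1$, we therefore have

$$
\frac{d}{d\alpha}\,\frac{h(\alpha,p/\alpha)}{\alpha}=\frac{\alpha\,\partial_\alpha h-\beta\,\partial_\beta h-h}{\alpha^2}=0.
$$

Thus $h(p,1)/p=h(1,p)$, which is (5). Exchanging customers and inventory gives (6).

For (7), let $z^\epsilon=\lfloor y/\epsilon\rfloor$. By (5) and homogeneity,

$$
E[W(\mathrm{Bin}(z^\epsilon,\epsilon),c)]=E[W(\epsilon z^\epsilon,\epsilon T(c,\epsilon))].
$$

As $\epsilon\downarrow0$, the vector $\epsilon z^\epsilon$ tends to $y$. The random vectors $\mathrm{Bin}(z^\epsilon,\epsilon)$ and $\epsilon T(c,\epsilon)$ converge in distribution to $\mathrm{Poisson}(y)$ and $\Gamma(c)$. The function $W$ is continuous, and the two integrands are bounded by $K|c|$ and $K|y|$, respectively. Taking limits proves (7). □

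### 3.2. Properties of the Expected Value Function

Let $B=\mathrm{Bin}(c,s)$ and define the *random capacities*

$$
\tilde c=\begin{cases}(p/s)\,T(B,p),\ \text{ with } p=\max_ip_i, & \text{in the binomial model},\\[2pt] \Gamma(B)/s & \text{in the Poisson model}.\end{cases}
$$

Their components are independent, $E[\tilde c]=c$, and their distribution does not depend on $u$. For real $u\ge0$, define

$$
\bar G(u)=\ell(u)+E[W(\theta\circ u,\tilde c)]. \tag{8}
$$

We can now state the main result.

**Theorem 1.** *For arbitrary benefits $a_{ij}$, integer capacities, and common party parameter $s\in(0,1]$, the function $\bar G$ is jointly concave and submodular on $\mathbb R^n_+$. Moreover:*

*(i) In the binomial model with $p_1=\dots=p_n$, we have $G(u)=\bar G(u)$ for every integer $u\ge0$.*

*(ii) In the Poisson model with arbitrary $p_1,\dots,p_n$, we have $G(u)=\bar G(u)$ for every real $u\ge0$.*

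**Proof.** For each realization of $\tilde c$, the function $u\mapsto W(\theta\circ u,\tilde c)$ is concave and submodular. Taking expectations and adding $\ell$ preserve both properties.

Conditioning on $N$ and applying (6) gives

$$
E[W(Z(u),c)]=s^{-1}E[W(N,B)].
$$

Now condition on $B$. In case (i), equation (5) shows that the right side equals $(p/s)E[W(u,T(B,p))]$. In case (ii), equation (7) shows that it equals $s^{-1}E[W((p_iu_i)_i,\Gamma(B))]$. By homogeneity, each expression is $E[W(\theta\circ u,\tilde c)]$. The result follows from (2). □

For these models, Theorem 1 contains both conclusions of Theorem 2 of KvR and adds concavity in every direction. It also turns the first differences used in their binomial heuristic into global bounds.

**Corollary 1.** *In the binomial model with equal survival probabilities, for all integer $u,v\ge0$,*

$$
G(v)\le G(u)+\sum_i(v_i-u_i)\big[G(u+e_i)-G(u)\big].
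$$

**Proof.** Let $C=T(B,p)$, so that $G(u)=\ell(u)+(p/s)E[W(u,C)]$. By the symmetric form of Lemma 1, some optimal dual solution at $(u,C)$ has $\mu_i=W(u+e_i,C)-W(u,C)$ for all $i$. By (3), $W(v,C)\le W(u,C)+\mu\cdot(v-u)$. Taking expectations gives the result. □

### 3.3. Necessity of the Assumptions

We first consider continuous overbooking levels. The next theorem determines exactly when "componentwise" in Theorem 2 of KvR can be replaced by "jointly," provided customers are counted in integers.

**Theorem 2.** *Let $\mathcal Z$ be a nonempty collection of families $\{Z(u):u\in[0,\infty)\}$. Suppose each family takes nonnegative integer values, has the semigroup property, and satisfies $0<E[Z(1)]<\infty$. The following are equivalent:*

*(a) $G$ is jointly concave on $\mathbb R^n_+$ in every instance with integer capacities whose classes use families from $\mathcal Z$, with repetition allowed.*

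*(b) There is one $s\in(0,1]$ such that every family in $\mathcal Z$ is a Poisson model with party parameter $s$.*

**Proof.** Theorem 1 shows that (b) implies (a). Assume (a).

For each family and each $t\in(0,1]$, the function $u\mapsto\log E[t^{Z(u)}]$ is additive and nonpositive, and hence linear. An infinitely divisible distribution on the nonnegative integers is compound Poisson (Feller 1968, §XII.2). Therefore

$$
E[t^{Z(u)}]=\exp\Big(u\sum_{k\ge1}\nu(k)(t^k-1)\Big)
$$

for a finite nonzero measure $\nu$ on $\{1,2,\dots\}$. In particular, the mean is linear in $u$, so (2) holds with an affine $\ell$.

Define commuting bounded operators on bounded functions by

$$
\mathcal L_iF(z)=\sum_k\nu_i(k)\big[F(z+ke_i)-F(z)\big].
$$

Then $E[W(Z(u),c)]$ is $\exp(\sum_iu_i\mathcal L_i)W(\cdot,c)$ evaluated at $z=0$, which is an everywhere convergent power series in $u$. Its Hessian at the origin has entries

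$$
H_{ii'}=\sum_{k,k'}\nu_i(k)\nu_{i'}(k')\big[W(ke_i+k'e_{i'},c)-W(ke_i,c)-W(k'e_{i'},c)\big]. \tag{9}
$$

By (a) and continuity of the Hessian, $H$ is negative semidefinite.

Consider an instance in which class $i$ has $b_i\ge0$ private units and all classes share two further units. Every permitted assignment has $w_{ij}=1$. Then

$$
W(z,c)=\sum_i\min(z_i,b_i)+\min\Big(2,\sum_i(z_i-b_i)^+\Big).
$$

For nonnegative integers $k,k'$,

$$
\min(2,k)+\min(2,k')-\min(2,k+k')=\mathbf 1\{k\ge1,k'\ge2\}+\mathbf 1\{k\ge2,k'\ge1\}.
$$

Put $f_i=\nu_i([b_i+1,\infty))$ and $g_i=\nu_i([b_i+2,\infty))$. Equation (9) then gives

$$
-H_{ii'}=f_ig_{i'}+g_if_{i'}\qquad(i\ne i'). \tag{10}
$$

The diagonal entry $H_{ii}$ depends only on $(\nu_i,b_i)$.

Take any two pairs $(\nu,b)$ and $(\nu',b')$, with associated tails $(f,g)$ and $(f',g')$, and use $M$ classes of each kind. For real $\alpha,\alpha'$, let the vector $d$ equal $\alpha/M$ on the first kind and $\alpha'/M$ on the second. By (10),

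$$
0\le-d^\top Hd=2(\alpha f+\alpha'f')(\alpha g+\alpha'g')+O(1/M).
$$

Letting $M\to\infty$ shows that the product is nonnegative for all $\alpha,\alpha'$. This forces $fg'=f'g$, because otherwise the two factors could be made equal to $1$ and $-1$.

Now fix $\nu'$ and take $b'=0$, so that $f'>0$. With $\gamma=g'/f'$, every $\nu$ arising from $\mathcal Z$ satisfies

$$
\nu([k+1,\infty))=\gamma\,\nu([k,\infty))\qquad(k\ge1).
$$

The tails tend to zero, so $\gamma<1$. Hence every $\nu$ is a positive multiple of the geometric distribution with parameter $s=1-\gamma$. □

In the binomial model, unequal survival probabilities destroy concavity by an amount that grows with capacity.

**Theorem 3.** *Consider the binomial model with $s=1$ and fixed $p_1,\dots,p_n$. The function $G$ agrees on the integer lattice with a concave function in every instance with integer capacities if and only if $p_1=\dots=p_n$.*

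*More precisely, suppose $p_1\ne p_2$. With one inventory class of capacity $c$ and all $w_{i1}=1$, there are three integer points, of norm $O(c)$, such that every concave function differs from $G$ at one of them by at least $(\gamma/2-o(1))\sqrt c$ as $c\to\infty$. Here*

$$
\gamma=\frac1{\sqrt{2\pi}}\left(\sqrt{1-\frac{p_1+p_2}{2}}-\frac{\sqrt{1-p_1}+\sqrt{1-p_2}}{2}\right)>0.
$$

**Proof.** Sufficiency is Theorem 1. For the rest, let $k_i=\lfloor c/(2p_i)\rfloor$ and consider $u^1=2k_1e_1$, $u^2=2k_2e_2$, and their midpoint $u^0$.

At each point, the total number of survivors $S$ has mean $c+O(1)$ and variance $vc+O(1)$. The respective values of $v$ are $1-p_1$, $1-p_2$, and their average. By the central limit theorem, $(c-S)/\sqrt c$ converges in distribution to a centered normal variable with variance $v$. Its second moments are bounded, so

$$
E[\min(S,c)]=c-E[(c-S)^+]=c-\sqrt{vc/(2\pi)}+o(\sqrt c).
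$$

The affine term in (2) cancels, and therefore

$$
\tfrac12G(u^1)+\tfrac12G(u^2)-G(u^0)=\gamma\sqrt c+o(\sqrt c).
$$

Strict concavity of the square root gives $\gamma>0$. For a concave function the left side is nonpositive, so one of its three errors is at least half of this amount. □

## 4. Optimization

### 4.1. Stochastic Gradient Algorithm

Fix a box $\mathcal U=\{u:x\le u\le\bar U\}$ of Euclidean diameter $A>0$, with integer $x$ and $\bar U$. In the Poisson model, Theorem 1 shows that the Kuhn–Tucker points of $G$ on $\mathcal U$ are its global maximizers and form a convex set. The connectedness condition in the convergence analysis of KvR (§4.4) therefore always holds.

Representation (8) also gives a method that applies to both models. It solves one transportation problem per iteration. Let $L>0$ satisfy $L^2\ge\sum_i(|\ell_i|+\theta_iK)^2$. For a run of $k$ iterations, use the step size $\eta=A/(L\sqrt k)$.

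*Step 0.* Set $u^1=x$.

*Step 1.* At iteration $t$, draw a fresh $\tilde c$. Find an optimal vertex $(\mu,\lambda)$ of (3) at $(\theta\circ u^t,\tilde c)$, breaking ties by a fixed rule, and set $d_i^t=\ell_i+\theta_i\mu_i$.

*Step 2.* Let $u^{t+1}$ be the projection of $u^t+\eta d^t$ onto $\mathcal U$.

*Step 3.* After $k$ iterations, return $\hat u=k^{-1}\sum_{t=1}^ku^t$.

The analysis is the standard one for concave stochastic programs (Nemirovski et al. 2009).

**Proposition 1.** *The output satisfies $E[\bar G(\hat u)]\ge\max_{\mathcal U}\bar G-AL/\sqrt k$.*

**Proof.** Let $u^*$ maximize $\bar G$ on $\mathcal U$. By (3), $E[d^t\mid u^t]$ is a supergradient of $\bar G$ at $u^t$, and $\|d^t\|_2\le L$. Projection does not increase distances, so

$$
E\|u^{t+1}-u^*\|_2^2\le E\|u^t-u^*\|_2^2-2\eta\,E[\bar G(u^*)-\bar G(u^t)]+\eta^2L^2.
$$

Summing over $t$ and using concavity bounds the expected gap by $A^2/(2\eta k)+\eta L^2/2=AL/\sqrt k$. □

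### 4.2. Integer Levels and Unequal Survival Probabilities

In this subsection we take the binomial model with $s=1$ and arbitrary $p_i$. Put

$$
p=\max_ip_i,\qquad \rho_i=p_i/p,\qquad \kappa=\sum_{j=1}^m\max_kP\big(T(c_j,p)=k\big).
$$

Given a real $u\ge0$, let $R(u)$ round each component independently to an adjacent integer, preserving its mean. The next result is proved in the appendix.

**Theorem 4.** *Let $\sigma_i^2=u_i\rho_i(1-\rho_i)+1/4$. Then*

$$
0\le\bar G(u)-E[G(R(u))]\le pK\min\Big\{\frac12\sum_i\sigma_i,\ \ 6n\kappa\sum_i\sigma_i^2\Big\}. \tag{11}
$$

In particular, $G\le\bar G$ at integer points. Proposition 1 then shows that $R(\hat u)$ is within $AL/\sqrt k+\varepsilon$ of the best integer solution in $\mathcal U$, in expectation. Here $\varepsilon$ is the right side of (11) evaluated at $\bar U$.

With equal survival probabilities, $\varepsilon\le npK/4$ for all capacities. For large systems, fix $n$, $m$, $K$, and $p<1$, and let every $c_j$ and $\bar U_i$ be of order $\tau$. The local limit theorem gives $\kappa=O(\tau^{-1/2})$, and hence

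$$
\varepsilon=O\Big(\tau^{-1/2}+\big(p-\min_ip_i\big)\,\tau^{1/2}\Big).
$$

The absolute loss thus vanishes when the probabilities are equal. When they are fixed and unequal, Theorem 3 shows that no concave function approximates $G$ uniformly to better than order $\tau^{1/2}$ in the worst case.

### 4.3. Booking Limits and Random Demand

Suppose the demands to come, $Y_i\ge0$, are mutually independent. A booking limit $u_i\ge x_i$ leaves $\min(u_i,S_i)$ reservations on hand, where $S_i=x_i+Y_i$. Let $J(u)=E[\bar G(u\wedge S)]$. Under the assumptions of Theorem 1(i) or (ii), this is the exact expected net revenue, with $u$ and $Y$ integer in case (i).

Joint concavity is the hypothesis needed for the change of variables of Feng and Shanthikumar (2018). Chen et al. (2022) develop algorithms for problems with this structure.

**Proposition 2.** *$J$ is a concave function of the expected holdings $\big(E[\min(u_i,S_i)]\big)_{i=1}^n$.*

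**Proof.** Two limits with the same expected holdings give the same holdings almost surely, so the function is well defined. Given $u$, $u'$, and $\alpha\in[0,1]$, let

$$
X_i=\alpha\min(u_i,S_i)+(1-\alpha)\min(u_i',S_i).
$$

Choose $\bar u_i$ between $u_i$ and $u_i'$ so that $X_i'=\min(\bar u_i,S_i)$ has the same mean as $X_i$.

For $t\le\bar u_i$, we have $(t-X_i')^+=(t-S_i)^+\le(t-X_i)^+$. For $t>\bar u_i$, we have $E[(t-X_i')^+]=t-E[X_i]\le E[(t-X_i)^+]$. Thus $X_i'$ is smaller than $X_i$ in the convex order. Replacing the independent coordinates one at a time gives $J(\bar u)\ge E[\bar G(X)]$. Joint concavity gives $E[\bar G(X)]\ge\alpha J(u)+(1-\alpha)J(u')$. □

## 5. Examples

**Example 1 (the identity).** Let $u=c=(1,1)$, $w_{11}=3$, $w_{12}=w_{21}=2$, and $w_{22}=0$. With binomial survivals, the value is $4$ if both customers appear, and $3$ or $2$ if only one does. Its expectation is $4p^2+5p(1-p)=5p-p^2$. On the right side of (5), the value is $4$ if the first random capacity equals one, and $5$ otherwise. This gives $p[4p+5(1-p)]=5p-p^2$ again.

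**Example 2 (unequal probabilities).** Take one inventory class of capacity two, unit benefits, $p_1=1$, and $p_2=1/2$. The expected values of $W$ at $(2,0)$ and $(0,4)$ are $2$ and $13/8$. At the midpoint $(1,2)$ the expected value is $7/4$, which is below their average $29/16$.

**Example 3 (parties of two).** Take the instance in the proof of Theorem 2 with four classes and $b=(0,1,1,1)$. Let parties of exactly two customers arrive at unit Poisson rate. Then $-H_{11}=2$, and $-H_{1i}=-H_{ii}=1$ for $i\ge2$. The remaining entries of $H$ are zero, apart from the symmetric ones. For $d=(1,-1,-1,-1)$, we get $d^\top Hd=1>0$. Thus $G$ is not jointly concave, although it is componentwise concave and submodular by Theorem 2 of KvR.

## 6. Conclusions

With integer capacities, the two-period overbooking problem has an exact concave objective under Poisson survivals, and an exact concave extension under binomial survivals with a common probability. Both statements allow arbitrary substitution costs and parties with a common geometric size distribution. The converses show that these restrictions are necessary within the two families of models that we classified.

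Some questions remain open. For integer overbooking levels, we have not classified all semigroup models, only the binomial ones. We also do not know whether moving the randomness to the capacities helps when reservations and cancellations alternate over many periods.

## Appendix

### A.1. A Comparison of Dual Prices

**Lemma 3.** *Let $z,z',c\ge0$ and $t>|z-z'|$. If $(\mu,\lambda)$ is optimal in (3) at $(z,c)$, and $(\mu',\lambda')$ is optimal at $(z',c+te_j)$, then $\lambda_j'\le\lambda_j$.*

**Proof.** Suppose that $\zeta=\lambda_j'-\lambda_j>0$. Let

$$
I=\{i:\mu_i-\mu_i'\ge\zeta\},\qquad I'=\{k:\lambda_k'-\lambda_k\ge\zeta\},
$$

so that $j\in I'$. For $i\notin I$ and $k\in I'$, we have $\mu_i'+\lambda_k'>\mu_i+\lambda_k\ge w_{ik}$. For $i\in I$ and $k\notin I'$, we have $\mu_i+\lambda_k>\mu_i'+\lambda_k'\ge w_{ik}$.

Hence, for small $\epsilon\in(0,\zeta)$, both $(\mu'+\epsilon\mathbf 1_I,\lambda'-\epsilon\mathbf 1_{I'})$ and $(\mu-\epsilon\mathbf 1_I,\lambda+\epsilon\mathbf 1_{I'})$ lie in $D$. Optimality of the original pairs gives

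$$
\sum_{i\in I}z_i'\ \ge\ \sum_{k\in I'}c_k+t\qquad\text{and}\qquad\sum_{k\in I'}c_k\ \ge\ \sum_{i\in I}z_i.
$$

Together these contradict $t>|z-z'|$. □

### A.2. Proof of Theorem 4

Let $y=\rho\circ u$, $X_i=\mathrm{Bin}(R_i(u),\rho_i)$, and $C=T(c,p)$. Then $E[X]=y$, and

$$
\operatorname{Var}(X_i)=u_i\rho_i(1-\rho_i)+\rho_i^2\operatorname{Var}(R_i(u))\le\sigma_i^2.
$$

The survivor vector is distributed as $\mathrm{Bin}(X,p)$. By (5) and (8),

$$
\bar G(u)-E[G(R(u))]=p\,\Delta,\qquad \Delta=E[W(y,C)-W(X,C)].
$$

Jensen's inequality gives $\Delta\ge0$. Monotonicity and the Lipschitz property give

$$
\Delta\le K\sum_iE[(y_i-X_i)^+]=\frac K2\sum_iE|X_i-y_i|\le\frac K2\sum_i\sigma_i,
$$

which is the first bound.

For the second bound, select an optimal dual pair $(\mu(z,c'),\lambda(z,c'))$ at each point $(z,c')$. We may take $\mu_i=\max_j(w_{ij}-\lambda_j)^+$, because this is the least feasible value. Let $\delta=|X-y|$. By (3),

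$$
W(y,C)-W(X,C)\le\mu(X,C)\cdot(y-X).
$$

By independence, $E[\mu(y,C)\cdot(y-X)]=0$. Subtracting this term and using the formula for $\mu_i$, we obtain

$$
\Delta\le E\Big[\delta\sum_j\big|\lambda_j(X,C)-\lambda_j(y,C)\big|\Big]. \tag{12}
$$

Fix $j$, condition on $X$ and on the components of $C$ other than $C_j$, and put $t=\lfloor\delta\rfloor+1$. For an integer $k\ge0$, let $\phi(k)$ be $\lambda_j(y,C)$ with $C_j$ replaced by $k$. For $k<0$, let $\phi(k)=K$.

By Lemma 3, $\phi$ is nonincreasing, and both $\lambda_j(X,C)$ and $\lambda_j(y,C)$ lie between $\phi(C_j+t)$ and $\phi(C_j-t)$. Their conditional expected distance is therefore at most

$$
\max_kP(C_j=k)\sum_{k\in\mathbb Z}\big[\phi(k-t)-\phi(k+t)\big]\le2tK\max_kP(C_j=k).
$$

The last inequality holds because $\phi$ decreases by at most $K$ in total, and each decrease is counted $2t$ times.

Substituting in (12) gives $\Delta\le2K\kappa\,E[\delta^2+\delta]$. Put $\Sigma=n\sum_i\sigma_i^2$, which is at least $1/4$. By the Cauchy–Schwarz inequality, $E[\delta^2]\le\Sigma$ and $E[\delta]\le\sqrt\Sigma\le2\Sigma$. Hence $\Delta\le6K\kappa\Sigma$. □
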